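\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[A short proof of finite convergence]{A short proof of finite
convergence for nonconvex inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of Pang's theorem that Fukushima's
algorithm is locally finitely convergent for an approximately convex
inequality in a Hilbert space.
\end{abstract}


\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space and $f:X\to\mathbb{R}$ is locally
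Lipschitz. Our subject is the \emph{Nonconvex Inequality Problem}
\begin{equation}
\mbox{(NIP):}\quad\mbox{Find }x\in X\mbox{ with }f(x)\leq0.\label{eq:NIP}
\end{equation}
For convex $f$ on $\mathbb{R}^{n}$ with a Slater point, Fukushima
\cite{Fuk82} solved \eqref{eq:NIP} in finitely many steps. At step $i$, his
algorithm projects onto a linearization of the tighter inequality
$f(x)\leq-\epsilon_{i}$, where the margins $\epsilon_{i}$ decrease slowly to
zero. Pang \cite[Theorem 3.3]{Pan14} proved a local version for
approximately convex functions on a Hilbert space, allowing several
subgradients in each step. This is the theorem that we reprove.

Vanishing margins were used earlier for systems of smooth inequalities in
\cite{PM79,MPH81}, and later finitely convergent methods for convex problems
include \cite{DI88,BWWX15,BBILS24}. Two kinds of proof appear in the convex
literature; see the discussion by Kolobov, Reich and Zalas \cite{KRZ21}.

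The first kind telescopes the squared distances from the iterates to one
strictly feasible point. Bauschke and Tung \cite{BT26} give a recent
example, modeled on Ridgway's analysis of the perceptron. Such proofs can be
very short, but they need a divergent series of parameters, and so miss
margins like $\epsilon_{i}=\epsilon_{0}/(i+1)^{2}$.

The second kind, found in \cite{Fuk82,KRZ21}, covers margins that decrease
more slowly than every geometric sequence. An error bound shows that the
distance to a tightened feasible set contracts linearly, and this is
incompatible with the slow decrease of the margins. Pang's proof, the only
one of his theorem that we know, is of this kind. It obtains metric
regularity from the Aubin criterion \cite{DQZ06}, confines the iterates to a
ball, and locates their nearest points in the sets $\{f\leq-\epsilon_{i}\}$.
Without convexity these points can violate the linearized inequalities, so
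the contraction is proved with the help of rescaled polyhedra.

A related problem is the minimization of a nonconvex function on
$\mathbb{R}^{n}$ by Polyak's subgradient method, which uses one subgradient
per step and a fixed target level. Its local linear convergence is proved in
\cite{DDMP18,CD22}, again from an error bound.

\subsection{Contributions of this paper}

We show that the telescoping argument gives all of Pang's theorem if it is
restarted at every iterate. Scale $f$ so that it decreases at rate at least
$2$ along a unit vector $d$, and put $r_{i}=f(x_{i})+\epsilon_{i}$. The
explicit point $x_{i}+r_{i}d$ satisfies the linearized inequalities of step
$i$ \emph{and of every later step}. Telescoping against it gives
\[
\sum_{k\geq i}r_{k}^{2}\leq L^{2}r_{i}^{2},
\]
where $L$ is a local Lipschitz constant, and this forces geometric decay.

One induction thus shows that the iterates exist, keeps them near the
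starting point, and yields the rate. Metric regularity, the auxiliary
polyhedra and the nearest points in sublevel sets all disappear. Avoiding
the last of these has a further benefit, since in infinite dimensions they
need not exist (Remark \ref{rem:nearest}). The proof also gives a strictly
feasible iterate and a bound on the number of steps (Remark
\ref{rem:count}).

Several ingredients are borrowed. The contradiction between a linear rate
and sublinear margins is the strategy of \cite{Fuk82,Pan14}. Trapping the
iterates in a ball centered along a descent direction is Claim 1 in Pang's
proof, where one fixed ball is used, and only for localization. In the
convex case, \cite{KRZ21} uses the Fej\'er monotonicity of each tail of the
iterates with respect to its own tightened set. The passage from tail sums
to geometric decay is well known (see \cite[Lemma 4.9]{CFPP14}), and we
include its two-line proof. What we add is the choice of a ball of radius
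$r_{i}$ at each iterate, which makes the localization argument deliver the
rate as well.

\subsection{Notation}

We identify $X$ with its dual, and use the following symbols.
\begin{description}
\item[$\mathbb{B}(x,r)$] The set $\{y\in X:\|y-x\|\leq r\}$.
\item[$\{f\leq a\}$] The sublevel set $\{x\in X:f(x)\leq a\}$.
\end{description}

\section{Preliminaries}

Three definitions are needed to state the theorem.

\begin{defn}
\label{def:Clarke}(Clarke subdifferential \cite{Cla83}) For $x,v\in X$, set
\begin{align*}
f^{0}(x;v) & :=\limsup_{y\to x,\ t\searrow0}\frac{f(y+tv)-f(y)}{t},\\
\partial f(x) & :=\{s\in X:\langle s,v\rangle\leq f^{0}(x;v)
\mbox{ for every }v\in X\}.
\end{align*}
\end{defn}

The set $\partial f(x)$ is nonempty \cite[Proposition 2.1.2]{Cla83}. If $f$
is $L$-Lipschitz near $x$, then each $s\in\partial f(x)$ has $\|s\|\leq L$,
because $\|s\|^{2}\leq f^{0}(x;s)\leq L\|s\|$.

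\begin{defn}
\label{def:ac}(Approximate convexity) The function $f$ is
\emph{approximately convex at} $\bar{x}$ if each $\eta>0$ admits a
$\delta>0$ such that
\[
f(x)+\langle s,y-x\rangle\leq f(y)+\eta\|y-x\|
\]
whenever $x,y\in\mathbb{B}(\bar{x},\delta)$ and $s\in\partial f(x)$.
\end{defn}

This notion comes from \cite{NLT00}. We use the subgradient form from
\cite{DG04}, which is also the definition adopted in \cite{Pan14}.

\begin{defn}
\label{def:sub}(Sublinear sequences) A positive sequence $\{\epsilon_{i}\}$
is \emph{sublinear} if there are no $C>0$ and $q\in(0,1)$ with
$\epsilon_{i}\leq Cq^{i}$ for all $i$.
\end{defn}

This includes every sequence that tends to zero more slowly than all
linearly convergent sequences, which is the hypothesis in \cite{Pan14}.

\section{Finite convergence of the algorithm for the NIP}

The following is \cite[Algorithm 3.1]{Pan14} with an explicit stopping test.
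We do not require the margins to decrease strictly or to tend to zero.

\begin{algorithm}
\label{alg:main}(Projections onto tightened linearizations) The input is a
point $x_{0}\in X$ and a nonincreasing sequence $\{\epsilon_{i}\}$ of
positive numbers.

\textbf{Step 0:} Start with $i=0$.

\textbf{Step 1:} If $f(x_{i})<0$, stop. Otherwise, choose a nonempty finite
set $G_{i}\subset\partial f(x_{i})$, and let $x_{i+1}$ be the projection of
$x_{i}$ onto
\[
P_{i}:=\{x\in X:f(x_{i})+\langle s,x-x_{i}\rangle\leq-\epsilon_{i}
\mbox{ for every }s\in G_{i}\}.
\]

\textbf{Step 2:} Replace $i$ by $i+1$ and repeat Step 1.
\end{algorithm}

We use one standard property of projections.

\begin{prop}
\label{prop:proj}(Projection inequality) If $x^{+}$ is the projection of $x$
onto a closed convex set $P\subset X$, and $z\in P$, then
\[
\|x^{+}-z\|^{2}\leq\|x-z\|^{2}-\|x-x^{+}\|^{2}.
\]
\end{prop}

\begin{proof}
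The function $\lambda\mapsto\|x-x^{+}-\lambda(z-x^{+})\|^{2}$ attains its
minimum over $[0,1]$ at $0$, so $\langle x-x^{+},z-x^{+}\rangle\leq0$. Now
expand its value at $\lambda=1$.
\end{proof}

\begin{thm}
\label{thm:main}(Finite convergence) Let $f:X\to\mathbb{R}$ be a locally
Lipschitz function on a Hilbert space, and assume that $\bar{x}\in X$
satisfies
\begin{enumerate}
\item $f(\bar{x})=0$,
\item $0\notin\partial f(\bar{x})$,
\item $f$ is approximately convex at $\bar{x}$.
\end{enumerate}
Then there are a neighborhood $U$ of $\bar{x}$ and an $\bar{\epsilon}>0$
with the following property. Whenever $x_{0}\in U$,
$\epsilon_{0}<\bar{\epsilon}$ and $\{\epsilon_{i}\}$ is sublinear, Algorithm
\ref{alg:main} is well defined and reaches a point $x_{i}$ with $f(x_{i})<0$
after finitely many steps.
\end{thm}

\begin{proof}
By (2) and Definition \ref{def:Clarke}, some unit vector $d$ has
$f^{0}(\bar{x};d)<0$. Multiplying $f$ and all the $\epsilon_{i}$ by the same
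positive constant does not change the algorithm, so we may assume that
$f^{0}(\bar{x};d)<-2$. Using this, (3) and the local Lipschitz property,
choose $\delta>0$ and $L>1$ such that
\begin{align}
f(x+td) & \leq f(x)-2t,\label{eq:descent}\\
f(x)+\langle s,y-x\rangle & \leq f(y)+\|y-x\|,\label{eq:ac}\\
\|s\| & \leq L\label{eq:lip}
\end{align}
for all $x,y\in\mathbb{B}(\bar{x},\delta)$, $t\in[0,\delta]$ and
$s\in\partial f(x)$. Write $r_{i}:=f(x_{i})+\epsilon_{i}$. By (1) and the
continuity of $f$, we can choose $U$ and $\bar{\epsilon}$ so that
$x_{0}\in U$ and $\epsilon_{0}<\bar{\epsilon}$ imply
\begin{equation}
\|x_{0}-\bar{x}\|+4Lr_{0}\leq\delta.\label{eq:start}
\end{equation}
Suppose that every iterate produced has $f(x_{i})\geq0$, so that
$r_{i}\geq\epsilon_{i}>0$.

\medskip
\textbf{Claim 1:} If an iterate $x_{i}$ satisfies
$\|x_{i}-\bar{x}\|+2r_{i}\leq\delta$, then $x_{k}$ exists and lies in
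$\mathbb{B}(x_{i},2r_{i})$ for every $k\geq i$, and
\[
T_{i}:=\sum_{k\geq i}r_{k}^{2}\leq L^{2}r_{i}^{2}.
\]

Put $z:=x_{i}+r_{i}d$. Then
$x_{i}\in\mathbb{B}(z,r_{i})\subset\mathbb{B}(x_{i},2r_{i})
\subset\mathbb{B}(\bar{x},\delta)$.
Assume inductively that $k\geq i$ and $x_{k}\in\mathbb{B}(z,r_{i})$. For
each $s\in G_{k}$, \eqref{eq:ac} and \eqref{eq:descent} give
\[
f(x_{k})+\langle s,z-x_{k}\rangle\leq f(z)+r_{i}\leq f(x_{i})-r_{i}
=-\epsilon_{i}\leq-\epsilon_{k}.
\]
Hence $z\in P_{k}$, and $x_{k+1}$ exists. Since $x_{k+1}\in P_{k}$, any
$s\in G_{k}$ satisfies
$r_{k}\leq\langle s,x_{k}-x_{k+1}\rangle\leq L\|x_{k}-x_{k+1}\|$ by
\eqref{eq:lip}. Proposition \ref{prop:proj} now yields
\begin{equation}
\|x_{k+1}-z\|^{2}\leq\|x_{k}-z\|^{2}-r_{k}^{2}/L^{2}.\label{eq:step}
\end{equation}
So $x_{k+1}\in\mathbb{B}(z,r_{i})$, which completes the induction. Summing
\eqref{eq:step} over $k\geq i$ and using $\|x_{i}-z\|=r_{i}$ proves Claim 1.

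\medskip
\textbf{Claim 2:} With $q:=\sqrt{1-L^{-2}}\in(0,1)$, we have
$\epsilon_{i}\leq Lr_{0}q^{i}$ for all $i$.

By \eqref{eq:start}, Claim 1 applies to $x_{0}$. Thus every $x_{i}$ exists,
with $\|x_{i}-x_{0}\|\leq2r_{0}$ and $r_{i}\leq Lr_{0}$. It follows that
\[
\|x_{i}-\bar{x}\|+2r_{i}\leq\|x_{0}-\bar{x}\|+2r_{0}+2Lr_{0}\leq\delta,
\]
so Claim 1 applies to every $x_{i}$. Therefore
$T_{i+1}=T_{i}-r_{i}^{2}\leq q^{2}T_{i}$, and
\[
\epsilon_{i}^{2}\leq r_{i}^{2}\leq T_{i}\leq q^{2i}T_{0}
\leq q^{2i}L^{2}r_{0}^{2}.
\]
This proves Claim 2, which contradicts the sublinearity of
$\{\epsilon_{i}\}$.
\end{proof}

\begin{rem}
\label{rem:count}(Number of steps) Keep $U$, $\bar{\epsilon}$, $L$ and $q$
from the proof, and assume only that $f(x_{0}),\dots,f(x_{n})\geq0$. The
same argument, with the induction and the sums stopped at $k=n$, gives
$\epsilon_{n}\leq Lr_{0}q^{n}$. So the algorithm stops no later than the
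first index $n$ with
\[
\epsilon_{n}>L\big(f(x_{0})+\epsilon_{0}\big)q^{n}.
\]
In particular, the geometric margins $\epsilon_{i}=\epsilon_{0}\theta^{i}$
with $q<\theta<1$ also give finite convergence.
\end{rem}

\begin{rem}
\label{rem:nearest}(Nearest points need not exist) The proof in \cite{Pan14}
selects a nearest point to $x_{i}$ in $\{f\leq-\epsilon_{i}\}$. To see that
there may be none, let $X=\ell_{2}\times\mathbb{R}$, define $A$ on the
standard basis of $\ell_{2}$ by $Ae_{n}=\frac{n}{n+1}e_{n}$ for $n\geq1$,
and put
\[
f(u,\tau):=\tau-\|Au\|^{3/2}.
\]
This function is $\mathcal{C}^{1}$ with gradient $(0,1)$ at the origin, so
(1)--(3) hold there. For $\tau,\epsilon>0$, a nearest point to $(0,\tau)$ in
$\{f\leq-\epsilon\}$ would give a minimizer of
\[
\varphi(u):=\|u\|^{2}+\max\{\tau+\epsilon-\|Au\|^{3/2},0\}^{2}.
\]
But $\varphi(\rho e_{1})<\varphi(0)$ for small $\rho>0$. If $u\neq0$, then
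$\|Au\|<\|u\|$, so for large $n$ the vector $u'=\frac{n+1}{n}\|Au\|e_{n}$
has $\|Au'\|=\|Au\|$ and $\|u'\|<\|u\|$. Hence $\varphi(u')<\varphi(u)$, and
$\varphi$ has no minimizer.
\end{rem}

\begin{thebibliography}{BWWX15}

\bibitem[BT26]{BT26}
H.H. Bauschke and Tran Thanh Tung, \emph{Finite convergence of a generalized
perceptron algorithm}, arXiv:2604.22265, 2026.

\bibitem[BWWX15]{BWWX15}
H.H. Bauschke, C. Wang, X. Wang, and J. Xu, \emph{On the finite convergence
of a projected cutter method}, J. Optim. Theory Appl. \textbf{165} (2015),
901--916.

\bibitem[BBILS24]{BBILS24}
R. Behling, Y. Bello-Cruz, A.N. Iusem, D. Liu, and L.-R. Santos, \emph{A
finitely convergent circumcenter method for the convex feasibility problem},
SIAM J. Optim. \textbf{34} (2024), 2535--2556.

\bibitem[CFPP14]{CFPP14}
C. Carstensen, M. Feischl, M. Page, and D. Praetorius, \emph{Axioms of
adaptivity}, Comput. Math. Appl. \textbf{67} (2014), 1195--1253.

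\bibitem[CD22]{CD22}
V. Charisopoulos and D. Davis, \emph{A superlinearly convergent subgradient
method for sharp semismooth problems}, arXiv:2201.04611, 2022.

\bibitem[Cla83]{Cla83}
F.H. Clarke, \emph{Optimization and nonsmooth analysis}, Wiley, New York,
1983.

\bibitem[DG04]{DG04}
A. Daniilidis and P. Georgiev, \emph{Approximate convexity and
submonotonicity}, J. Math. Anal. Appl. \textbf{291} (2004), 292--301.

\bibitem[DDMP18]{DDMP18}
D. Davis, D. Drusvyatskiy, K.J. MacPhee, and C. Paquette, \emph{Subgradient
methods for sharp weakly convex functions}, arXiv:1803.02461, 2018.

\bibitem[DI88]{DI88}
A.R. De Pierro and A.N. Iusem, \emph{A finitely convergent ``row-action''
method for the convex feasibility problem}, Appl. Math. Optim. \textbf{17}
(1988), 225--235.

\bibitem[DQZ06]{DQZ06}
A.L. Dontchev, M. Quincampoix, and N. Zlateva, \emph{Aubin criterion for
metric regularity}, J. Convex Anal. \textbf{13} (2006), 281--297.

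\bibitem[Fuk82]{Fuk82}
M. Fukushima, \emph{A finitely convergent algorithm for convex
inequalities}, IEEE Trans. Automat. Control \textbf{27} (1982), 1126--1127.

\bibitem[KRZ21]{KRZ21}
V.I. Kolobov, S. Reich, and R. Zalas, \emph{Finitely convergent iterative
methods with overrelaxations revisited}, arXiv:2102.00471, 2021.

\bibitem[MPH81]{MPH81}
D.Q. Mayne, E. Polak, and A.J. Heunis, \emph{Solving nonlinear inequalities
in a finite number of iterations}, J. Optim. Theory Appl. \textbf{33}
(1981), 207--221.

\bibitem[NLT00]{NLT00}
H.V. Ngai, D.T. Luc, and M. Th\'era, \emph{Approximate convex functions},
J. Nonlinear Convex Anal. \textbf{1} (2000), 155--176.

\bibitem[Pan14]{Pan14}
C.H.J. Pang, \emph{Finitely convergent algorithm for nonconvex inequality
problems}, arXiv:1405.7280, 2014.

\bibitem[PM79]{PM79}
E. Polak and D.Q. Mayne, \emph{On the finite solution of nonlinear
inequalities}, IEEE Trans. Automat. Control \textbf{24} (1979), 443--445.

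\end{thebibliography}

\end{document}
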